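# Nonlinear dimension reduction below the gaussian width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection into $\mathbb R^k$ changes the distances in a bounded set $T\subset\ell_2$ by at most $C\gamma_2(T)/\sqrt k$. We show that for nonlinear maps and additive errors, smaller parameters take the place of $\gamma_2$. Squared distances can be preserved up to $C\gamma_{4,2}(T)^2/\sqrt k$, which for some sets is polynomially better than any linear map. Distances can be preserved up to $C\sup_\delta\delta\min\{1,\sqrt{\log N(T,\delta)/k}\}$, so the gaussian width may be replaced by Sudakov's lower bound for it. This estimate is attained up to a constant by a 1-Lipschitz image of $T$ whenever it exceeds a large multiple of $\operatorname{diam}(T)\sqrt{\log(2k)/k}$. For every set with metric entropy of order $\delta^{-p}$, $p>4$, we find that the least dimension in which squared distances can be preserved up to $\varepsilon$ has order $\varepsilon^{-p/2}$.

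## 1 Introduction

This article asks how accurately a set $T\subset\ell_2$ can be represented in $\mathbb R^k$, and which measure of the size of $T$ determines the answer.

If $T$ has $n$ points, the Johnson–Lindenstrauss Lemma [9] gives distortion $1+\varepsilon$ in dimension $k\sim\varepsilon^{-2}\log n$. Larsen and Nelson [12] and Alon and Klartag [1] proved that this is optimal, even for nonlinear maps, unless $\varepsilon$ is very small. The sharp bound in the remaining range was recently found by Jain [8].

Cardinality ignores the geometry of the set. Klartag and Mendelson [11] asked for a sharper complexity parameter, and showed that for subgaussian random operators one may use the gaussian width $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$. The gaussian case is due to Gordon [6]. Both papers treat subsets of the sphere; the following form may be found in [13].

**Theorem 1.1** *Let $\Gamma$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries. For every bounded symmetric set $S\subset\mathbb R^n$,*
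$$\mathbb E\sup_{x\in S}\big||\Gamma x|-|x|\big|\le C\,\frac{w(S)}{\sqrt k}.$$

Taking $S=T-T$, all distances in $T$ are preserved up to $Cw(T)/\sqrt k$. If $w(T)\le\sqrt k\operatorname{diam}(T)$, all squared distances are preserved up to $C\operatorname{diam}(T)w(T)/\sqrt k$. We will see that both estimates can be improved once nonlinear maps are allowed. The first improvement is stated in terms of Talagrand's functionals [16].

**Definition 1.2** For $T\subset\ell_2$ let
$$\gamma_{\alpha,\beta}(T)=\inf\sup_{t\in T}\Big(\sum_{s\ge0}\big(2^{s/\alpha}d(t,T_s)\big)^\beta\Big)^{1/\beta},$$
where the infimum runs over sequences of subsets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$.

By the majorizing measures Theorem, $\gamma_2(T)=\gamma_{2,1}(T)$ is equivalent to $w(T)$.

**Theorem 1.3** *For every $T\subset\ell_2$ and $k\ge1$ there is a map $f:T\to\mathbb R^k$ such that for all $x,y\in T$,*
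$$\big||f(x)-f(y)|^2-|x-y|^2\big|\le C\,\frac{\gamma_{4,2}(T)^2}{\sqrt k}.$$

The sum defining $\gamma_{4,2}^2$ is $\sum2^{s/2}d(t,T_s)^2$, which is the sum defining $\gamma_2$ with every distance squared. Hence $\gamma_{4,2}(T)^2\le\operatorname{diam}(T)\gamma_2(T)$, and the left side may be finite when the right side is not.

No linear map can achieve this bound in general. Consider
$$T=\{e_1,\dots,e_{2k}\}\cup k^{-1/4}B_2^{2k}.$$
If $L:\mathbb R^{2k}\to\mathbb R^k$ is linear, then $L^*L-I$ has the eigenvalue $-1$ with multiplicity at least $k$, so one of its columns has norm at least $1/\sqrt2$. Thus $L$ changes some inner product in $T$, and therefore some squared distance, by at least $ck^{-1/4}$. On the other hand, the volumetric covering estimate gives $\gamma_{4,2}(T)^2\le C\sqrt{\log 2k}$, so the error in Theorem 1.3 is at most $C\sqrt{\log(2k)/k}$.

For the distances themselves, no sum over scales is needed. Let $N(T,\delta)$ be the supremum of the cardinalities of subsets of $T$ whose points are at least $\delta$ apart. Put
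$$\Delta_k(T)=\inf_{f:T\to\mathbb R^k}\ \sup_{x,y\in T}\big||f(x)-f(y)|-|x-y|\big|,$$
$$S_k(T,n)=\sup\Big\{\delta\min\Big(1,\sqrt{\tfrac{\log N(T,\delta)}k}\Big):\ N(T,\delta)>n\Big\},$$
with $\sup\emptyset=0$, and write $S_k(T)=S_k(T,1)$. Sudakov's minoration gives $S_k(T)\le Cw(T)/\sqrt k$.

**Theorem 1.4** *For every bounded $T\subset\ell_2$ and $k\ge1$ one has $\Delta_k(T)\le CS_k(T)$. More precisely,*
$$c\,S_k(T,Ck^2)\le\sup_\varphi\Delta_k(\varphi(T))\le C\,S_k(T,k/2),\tag{1}$$
*where the supremum runs over all 1-Lipschitz maps $\varphi:T\to\ell_2$.*

The two sides of (1) differ only through the scales at which $k/2<N(T,\delta)\le Ck^2$. In particular, both are equivalent to $S_k(T)$ when $S_k(T)\ge C'\operatorname{diam}(T)\sqrt{\log(2k)/k}$. Cardinality, entropy and $\gamma_2$ do not increase under contractions. In the range just described, Theorem 1.4 shows that no bound on $\Delta_k$ with this monotonicity can beat $S_k(T)$ by more than a constant, for any $T$.

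The upper bound follows from a result that treats all scales with one map, given a regular majorant of the entropy.

**Theorem 1.5** *Let $\alpha>0$ and $0<r\le R$. Let $H:[r,\infty)\to[1,\infty)$ be constant on $[R,\infty)$, with $\delta^\alpha H(\delta)$ non-increasing on $[r,R]$. Suppose that $T\subset\ell_2$ satisfies $\log N(T,\delta)\le H(\delta)$ for $r\le\delta\le R$, and that $k\ge H(r)$. Then there is a map $f:T\to\mathbb R^k$ such that for all $x,y\in T$,*
$$\big||f(x)-f(y)|^2-|x-y|^2\big|\le C(\alpha)\Big(r^2+\frac1{\sqrt k}\int_r^{\max(r,|x-y|)}\delta\sqrt{H(\delta)}\,d\delta\Big).\tag{2}$$

For a finite set, a constant $H$ and a sufficiently small $r=R$ recover the Johnson–Lindenstrauss Lemma. In general, (2) is Dudley's integral with an extra factor $\delta$, which moves the critical entropy exponent from 2 to 4.

**Corollary 1.6** *Suppose that $\log N(T,\delta)\sim\delta^{-p}$ as $\delta\to0$, where $p>0$. Let $k(\varepsilon)$ be the least $k$ for which some map $T\to\mathbb R^k$ preserves all squared distances up to $\varepsilon$. As $\varepsilon\to0$, with constants depending on $T$,*
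$$k(\varepsilon)=O(\varepsilon^{-2})\ \ (p<4),\qquad k(\varepsilon)=O\big(\varepsilon^{-2}\log^2\tfrac1\varepsilon\big)\ \ (p=4),\qquad k(\varepsilon)\sim\varepsilon^{-p/2}\ \ (p>4).$$

When $p>2$ the width of $T$ is infinite. Rounding to an $\varepsilon$-net and applying Theorem 1.1 gives only $O(\varepsilon^{-p})$, which for $p>4$ is the square of the true value.

For example, the indicator functions of the convex subsets of $[0,1]^d$, $d\ge2$, have $p=d-1$ in $L_2$ (see [2, 3]). So for $d\ge6$ one can assign to every convex set a vector in dimension $O(\varepsilon^{-(d-1)/2})$ such that $|\langle f(A),f(B)\rangle-\operatorname{vol}(A\cap B)|\le\varepsilon$ for all $A,B$, and this order is optimal.

The proofs rest on the following observation. Under a random projection, the error in the inner product of two chaining increments is governed by the finer of their two levels. After a nonlinear correction of each increment, it is governed by the coarser one.

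The correction uses the lifting property of random operators that underlies the width estimates of Kashin [10] and Garnaev and Gluskin [5]. Similar duality arguments appear in the bipartite embeddings of [1], and in the terminal embeddings of Mahabadi, Makarychev, Makarychev and Razenshteyn [14] and of Narayanan and Nelson [15]. These are the closest predecessors of our construction. Guarantees that depend on the earlier of two points were introduced in [4], and other nonlinear methods are known for snowflakes of doubling sets [7]. Two further steps are needed here. We lift only the part of the projection error that exceeds its tolerance, and for Theorem 1.5 we join the corrections at successive scales by a Lipschitz averaging.

Our improvements concern additive errors, and not the bi-Lipschitz distortion over all pairs. The lower bound in (1) is for an image of $T$, whereas the one in Corollary 1.6 is for $T$ itself. We do not prove that Theorem 1.3 is sharp for every set.

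As for notation, $|\cdot|$ is the Euclidean norm or the cardinality of a set. The letters $c,C,C_0,\dots$ stand for positive absolute constants, and $C(\alpha)$ depends only on $\alpha$. We write $a\sim b$ when $a/b$ is bounded above and below by positive constants. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

## 2 Correcting a random projection

All our upper bounds come from the next proposition. In (b) the vector $x$ is arbitrary, and the relative error depends only on the weight of $e$.

**Proposition 2.1** *Let $D\subset\ell_2$ be a finite set of unit vectors, and let $\lambda:D\to[1,3\sqrt k]$ satisfy $\sum_{e\in D}\exp(-\lambda(e)^2)\le1$. Put $\eta(e)=\lambda(e)/\sqrt k$. There are a linear map $\Gamma:\ell_2\to\mathbb R^k$ and a positively homogeneous map $u:\ell_2\to\mathbb R^k$ such that for all $x\in\ell_2$ and $e\in D$:*

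*(a) $|u(x)|\le C|x|$;*

*(b) $|\langle u(x),\Gamma e\rangle-\langle x,e\rangle|\le C\eta(e)|x|$;*

*(c) $|u(e)-\Gamma e|\le C\eta(e)$.*

*Consequently,*
$$|\langle u(x),u(e)\rangle-\langle x,e\rangle|\le C\eta(e)|x|.\tag{3}$$

We may assume that $D$ is not empty. Let $E$ be its span, $B_E$ the unit ball of $E$, and $g$ a standard gaussian vector in $E$. Let $\Gamma:E\to\mathbb R^k$ be the random operator of Theorem 1.1, extended by zero on $E^\perp$. The errors that we can tolerate form the symmetric convex body
$$K=\{z\in E:\ |\langle z,e\rangle|\le\eta(e)\ \text{ for all }e\in D\}.$$
Since $\lambda\ge1$, for every $v\ge2$,
$$\Pr\big(g\notin v\sqrt k\,K\big)\le2\sum_{e\in D}\exp\big(-v^2\lambda(e)^2/2\big)\le2\exp(1-v^2/2).$$
Writing $K^\circ$ for the polar body in $E$, it follows that
$$\Pr\big(g\in3\sqrt k\,K\big)\ge\tfrac12,\qquad w(K^\circ)=\mathbb E\|g\|_K\le C\sqrt k.\tag{4}$$

The first lemma is the lifting property mentioned in the introduction.

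**Lemma 2.2** *With probability at least $3/4$, one has $B_E\subset2\Gamma^*B_2^k+C_1K$.*

**Proof.** Comparing support functions, it suffices to show that every unit vector $y\in E$ satisfies
$$1\le2|\Gamma y|+C_1\|y\|_{K^\circ}.$$
This is clear unless $y$ lies in the symmetric set $S=\{y:|y|=1\}\cap C_1^{-1}K^\circ$. If $S$ is not empty, (4) gives $w(S)\le C\sqrt k/C_1$. For $C_1$ large enough, Theorem 1.1 and Markov's inequality show that $|\Gamma y|\ge1/2$ on all of $S$ with probability at least $3/4$. ∎

The vector $\Gamma^*\Gamma e-e$ can be very long when $\dim E$ is large. The second lemma shows that it is nevertheless close to a multiple of $K$.

**Lemma 2.3** *With probability at least $3/4$, every $e\in D$ satisfies $|\Gamma e|\le C$ and*
$$\Gamma^*\Gamma e-e\in CK+C\eta(e)B_E.$$

**Proof.** Fix $e$. The restriction of $\Gamma$ to $e^\perp$ is independent of $\Gamma e$. Hence, conditionally on $\Gamma e$, the vector $\Gamma^*\Gamma e-e$ is distributed as
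$$\big(|\Gamma e|^2-1\big)e+\frac{|\Gamma e|}{\sqrt k}\big(g-\langle g,e\rangle e\big),\tag{5}$$
where $g$ is independent of $\Gamma e$. By gaussian concentration and the first part of (4), the three inequalities
$$\big||\Gamma e|-1\big|\le C\eta(e),\qquad|\langle g,e\rangle|\le C\lambda(e),\qquad d\big(g,3\sqrt k\,K\big)\le C\lambda(e)$$
hold together with probability at least $1-\frac14\exp(-\lambda(e)^2)$. As $\eta(e)\le3$, they imply that $|\Gamma e|\le C$ and that (5) belongs to $CK+C\eta(e)B_E$. A union bound over $D$ finishes the proof. ∎

**Proof of Proposition 2.1.** Fix $\Gamma$ satisfying the conclusions of both lemmas, and let $P_E$ be the orthogonal projection onto $E$. By Lemma 2.2 there is a positively homogeneous map $u_0:\ell_2\to\mathbb R^k$ with
$$|u_0(x)|\le2|x|,\qquad\Gamma^*u_0(x)-P_Ex\in C_1|x|K.$$
Thus $u_0$ satisfies (a) and (b).

We modify it on $D$. For $e\in D$, use Lemma 2.3 to write $\Gamma^*\Gamma e-e=z+v$, with $z\in CK$, $v\in E$ and $|v|\le C\eta(e)$. Set
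$$u(e)=\Gamma e-u_0(v).$$
Then $|u(e)-\Gamma e|\le2|v|$, which gives (c), and also (a) at $x=e$. Moreover,
$$\Gamma^*u(e)-e=z+\big(v-\Gamma^*u_0(v)\big)\in(C+C_1|v|)K\subset C'K,$$
so (b) holds at $x=e$ against every element of $D$.

Put $u=u_0$ on the other unit vectors and extend by positive homogeneity. Finally, (3) follows from (b), because (a) and (c) give $|\langle u(x),u(e)-\Gamma e\rangle|\le C\eta(e)|x|$. ∎

**Remark.** Let $x_1,x_2,\dots$ be unit vectors, and give $x_i$ the weight $\sqrt{2\log(i+1)}$ as long as this is at most $3\sqrt k$. Then (3) and (a) yield vectors $u_i\in\mathbb R^k$ with
$$|\langle u_i,u_j\rangle-\langle x_i,x_j\rangle|\le C\sqrt{\frac{\log(1+\min(i,j))}k}\quad\text{for all }i,j.$$
The union bound for a random projection has the maximum of $i$ and $j$ in place of the minimum.

## 3 Chaining

Theorem 1.3 is obtained by applying $u$ to each link of a chain separately.

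**Proof of Theorem 1.3.** Assume that $0<\gamma_{4,2}(T)<\infty$, and choose $(T_s)$ as in Definition 1.2 with
$$\sup_{x\in T}\sum_s2^{s/2}d(x,T_s)^2\le2\gamma_{4,2}(T)^2.$$
Let $T_0=\{t_0\}$, let $\pi_s(x)$ be a point of $T_s$ closest to $x$, and let $m$ be the largest integer with $2^m\le k$. Define
$$d_s(x)=\pi_s(x)-\pi_{s-1}(x)\quad(1\le s\le m),\qquad d_{m+1}(x)=x-\pi_m(x),$$
so that $x-t_0=\sum_{s=1}^{m+1}d_s(x)$.

Let $D$ consist of the directions of the non-zero vectors $d_s(x)$ with $s\le m$. Give a direction the weight $2^{(s+1)/2}$, where $s$ is the first level at which it occurs. Level $s$ contributes at most $2^{3\cdot2^{s-1}}$ directions, so Proposition 2.1 applies. Put
$$f(x)=\sum_{s=1}^{m+1}u(d_s(x)).$$

For $1\le s,s'\le m+1$,
$$\big|\langle u(d_s(x)),u(d_{s'}(y))\rangle-\langle d_s(x),d_{s'}(y)\rangle\big|\le\frac C{\sqrt k}\,2^{\min(s,s')/2}\,|d_s(x)|\,|d_{s'}(y)|.$$
This is (3) when $\min(s,s')\le m$. When $s=s'=m+1$ it follows from (a), since $2^{m+1}>k$.

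Set $a_s(x)=2^{s/4}|d_s(x)|$. By the triangle inequality, $\sum_sa_s(x)^2\le C\gamma_{4,2}(T)^2$. Summing over $s$ and $s'$, and using $2ab\le a^2+b^2$, we get
$$\big|\langle f(x),f(y)\rangle-\langle x-t_0,y-t_0\rangle\big|\le\frac C{\sqrt k}\sum_{s,s'}2^{-|s-s'|/4}a_s(x)a_{s'}(y)\le C'\,\frac{\gamma_{4,2}(T)^2}{\sqrt k}.$$
Applying this to the pairs $(x,x)$, $(y,y)$ and $(x,y)$ proves the theorem. ∎

This argument does not give Theorem 1.5. Two nearby points may have different chains from the first level on, and then they inherit the errors of the coarse scales. To prevent this, we replace the closest point of a net by an average of nearby points. The following lemma combines Kirszbraun's theorem with the usual argument showing that proximal maps are Lipschitz. What matters is that its constants do not depend on the dimension or on the size of the net.

**Lemma 3.1** *Let $S\subset\ell_2$ be finite and non-empty, and let $h:S\to\mathbb R^k$ be $L$-Lipschitz, $L>0$. One can assign to every $x\in\ell_2$ a probability vector $p_x$ on $S$ such that*
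$$\sum_{a\in S}p_x(a)|x-a|\le2d(x,S),$$
*and such that $x\mapsto\sum_ap_x(a)h(a)$ is $3L$-Lipschitz.*

**Proof.** Assume that $L=1$, and extend $h$ to a 1-Lipschitz map on $\ell_2$. Write $\hat x=(x,h(x))$, so that $|x-y|\le|\hat x-\hat y|\le\sqrt2|x-y|$. For a probability vector $p$ on $S$ put $b(p)=\sum_ap(a)\hat a$. Let $p_x$ minimize
$$\begin{aligned}\Phi_x(p)&=\sum_ap(a)|\hat a-\hat x|^2+|b(p)-\hat x|^2\\&=\sum_ap(a)|\hat a|^2+|b(p)|^2-4\langle b(p),\hat x\rangle+2|\hat x|^2.\end{aligned}$$
Testing with the unit mass at a point closest to $x$ gives $\Phi_x(p_x)\le4d(x,S)^2$. The first assertion follows by the Cauchy–Schwarz inequality.

Put $b_x=b(p_x)$. The derivative of $\Phi_x$ at $p_x$ in the direction $p_y-p_x$ is non-negative, that is,
$$\sum_a\big(p_y(a)-p_x(a)\big)|\hat a|^2+\langle2b_x-4\hat x,\ b_y-b_x\rangle\ge0.$$
Adding the same inequality with $x$ and $y$ exchanged yields $|b_x-b_y|^2\le2\langle\hat x-\hat y,b_x-b_y\rangle$. Hence $|b_x-b_y|\le2\sqrt2|x-y|$. The second component of $b_x$ is $\sum_ap_x(a)h(a)$, which proves the second assertion. ∎

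**Proof of Theorem 1.5.** *Step 1: the nets.* Let $\kappa=\max(2,36^{1/\alpha})$ and $\delta_j=R\kappa^{-j}$. Let $J$ be the last index with $\delta_J\ge r$, so that $\delta_J<\kappa r$. For $0\le j\le J$ put $H_j=H(\delta_j)$ and $\eta_j=\sqrt{H_j/k}$. The function $H$ is non-increasing, and our assumptions give
$$\eta_j\le1\quad(j\le J),\qquad\eta_{j+1}\ge6\eta_j\quad(j<J).\tag{6}$$

Let $T_j$ be a maximal $\delta_j$-separated subset of $T$. Then $|T_j|\le e^{H_j}$, and every point of $T$ is within $\delta_j$ of $T_j$. With $T_{-1}=\emptyset$, set
$$V_j=T_j-(T_j\cup T_{j-1}),\qquad\text{so that}\quad|V_j|\le2e^{2H_j}.$$
Give the direction of a non-zero vector of $V_j$ the weight $2\sqrt{H_j}$, taking the smallest weight if it occurs at several levels. Since $H_j\ge36^j$, we have $\sum_j2e^{-2H_j}\le1$, and Proposition 2.1 applies. It provides $\Gamma$ and $u$ such that for $a\in V_j$ and $b\in\ell_2$,
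$$|u(a)-\Gamma a|\le C_0\eta_j|a|,\tag{7}$$
$$|\langle u(a),u(b)\rangle-\langle a,b\rangle|\le C_0\eta_j|a||b|.\tag{8}$$
By part (a) of the proposition, (8) also holds for $j=J+1$ if we set $V_{J+1}=\ell_2$ and $\eta_{J+1}=1$.

*Step 2: the map.* Put $A=8C_0\kappa$. We construct maps $f_j:T_j\to\mathbb R^k$, $0\le j\le J$, such that
$$h_j=f_j-\Gamma\quad\text{is }A\eta_j\text{-Lipschitz on }T_j.\tag{9}$$
Start with $f_0=\Gamma$. Given $f_j$ with $j<J$, apply Lemma 3.1 to $T_j$ and $h_j$, and denote the resulting probability vectors by $p^j_x$. For $x\in T_{j+1}$ define
$$f_{j+1}(x)=\sum_{a\in T_j}p^j_x(a)\big(f_j(a)+u(x-a)\big).\tag{10}$$
Since $\Gamma$ is linear,
$$h_{j+1}(x)=\sum_ap^j_x(a)h_j(a)+\sum_ap^j_x(a)\big(u(x-a)-\Gamma(x-a)\big).$$

The first sum has Lipschitz constant at most $3A\eta_j\le A\eta_{j+1}/2$, by (6). By (7), the second sum has norm at most $2C_0\eta_{j+1}\delta_j$. The set $T_{j+1}$ is $\delta_j/\kappa$-separated, so on this set the second sum has Lipschitz constant at most $4C_0\kappa\eta_{j+1}=A\eta_{j+1}/2$. This proves (9) for $j+1$.

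Finally, for $x\in T$ choose a closest point $x_J\in T_J$, and put
$$f(x)=f_J(x_J)+u(x-x_J).$$

*Step 3: the error.* Attach to $x\in T$ a random chain $x=x_{J+1},x_J,\dots,x_0$. Here $x_J$ is as above, and for $j<J$ the point $x_j\in T_j$ is drawn according to $p^j_{x_{j+1}}$. For $0\le j\le J$,
$$x_{j+1}-x_j\in V_{j+1},\qquad\mathbb E|x_{j+1}-x_j|\le2\delta_j.\tag{11}$$
Iterating (10) shows that for every $0\le i\le J$,
$$f(x)=\mathbb E\Big[f_i(x_i)+\sum_{j=i}^Ju(x_{j+1}-x_j)\Big].\tag{12}$$

Fix $x,y\in T$, with independent chains, and let $\rho=|x-y|$. Let $i$ be the first index in $\{0,\dots,J\}$ with $\delta_i\le\rho$, or $i=J$ if there is none. Put $\ell=\rho+8\delta_i$. By (11), $\mathbb E|x_i-y_i|\le\ell$. We compare the vectors
$$x-y=\mathbb E\Big[(x_i-y_i)+\sum_{j=i}^J\big((x_{j+1}-x_j)-(y_{j+1}-y_j)\big)\Big],$$
$$Y=\mathbb E\Big[u(x_i-y_i)+\sum_{j=i}^J\big(u(x_{j+1}-x_j)-u(y_{j+1}-y_j)\big)\Big].$$

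Since $|u(a)|\le C|a|$, we have $|Y|\le C\ell$. By (12),
$$f(x)-f(y)-Y=\mathbb E\big[h_i(x_i)-h_i(y_i)+\Gamma(x_i-y_i)-u(x_i-y_i)\big].$$
As $x_i-y_i\in V_i$, (7) and (9) bound the norm of this vector by $(A+C_0)\eta_i\ell$. Using $\eta_i\le1$, we obtain
$$\big||f(x)-f(y)|^2-|Y|^2\big|\le C(\alpha)\eta_i\ell^2.\tag{13}$$

All the expectations are finite sums. Expand $|Y|^2-|x-y|^2$ by bilinearity, and apply (8) to each pair of vectors at the smaller of their two levels. Together with (11), this gives
$$\big||Y|^2-\rho^2\big|\le C\Big(\eta_i\ell^2+\eta_i\ell\sum_{j=i}^J\delta_j+\sum_{i\le j\le j'\le J}\eta_{j+1}\delta_j\delta_{j'}\Big).$$
The $\delta_j$ decrease geometrically, $\delta_j=\kappa\delta_{j+1}$, and $\delta_J<\kappa r$. Combining with (13),
$$\big||f(x)-f(y)|^2-\rho^2\big|\le C(\alpha)\Big(r^2+\eta_i\ell^2+\sum_{i<j<J}\eta_j\delta_j^2\Big).\tag{14}$$

It remains to compare (14) with (2). If $i\le j<J$, then $[\delta_{j+1},\delta_j]\subset[r,\rho]$, and $H\ge H_j$ on this interval. Hence
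$$\eta_j\delta_j^2\le\frac3{\sqrt k}\int_{\delta_{j+1}}^{\delta_j}\delta\sqrt{H(\delta)}\,d\delta,\tag{15}$$
which takes care of the sum in (14).

For the term $\eta_i\ell^2$, suppose first that $\rho<R$. Then $\rho<\kappa\delta_i$, so $\eta_i\ell^2\le C(\alpha)\eta_i\delta_i^2$. This is controlled by (15) if $i<J$, and by $C(\alpha)r^2$ if $i=J$. If $\rho\ge R$, then $i=0$ and $\ell\le9\rho$. Since $H\ge H_0$ everywhere,
$$\eta_0\rho^2\le r^2+\frac2{\sqrt k}\int_r^\rho\delta\sqrt{H(\delta)}\,d\delta.$$
This establishes (2) in all cases. ∎

## 4 Applications and lower bounds

**Proof of the upper bounds in Theorem 1.4.** We may assume that $T$ has more than one point. Put $\varepsilon=2S_k(T)$. The definition of $S_k$ implies that
$$\log N(T,\delta)\le k\varepsilon^2/\delta^2\quad\text{for }\delta\ge\varepsilon.$$
In particular $N(T,2\varepsilon\sqrt k)=1$, so $\operatorname{diam}(T)\le2\varepsilon\sqrt k$.

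Apply Theorem 1.5 with $\alpha=2$, $r=\varepsilon$, $R=\varepsilon\sqrt k$ and $H(\delta)=\max(1,k\varepsilon^2/\delta^2)$. For $\delta\le2R$ we have $\delta\sqrt{H(\delta)/k}\le2\varepsilon$. Writing $\rho=|x-y|$ and $\rho'=|f(x)-f(y)|$, we get
$$|\rho'-\rho|\,(\rho'+\rho)\le C(\varepsilon^2+\varepsilon\rho).$$
If $\rho'+\rho\ge\varepsilon$ this gives $|\rho'-\rho|\le2C\varepsilon$, and otherwise $|\rho'-\rho|\le\varepsilon$. Thus $\Delta_k(T)\le CS_k(T)$.

For the refinement we may take $k\ge2$. We may also assume that $|T|>k/2$, since otherwise $T$ embeds isometrically. Let
$$\delta_*=\sup\{\delta:N(T,\delta)>k/2\},$$
and let $F$ be the span of a maximal $2\delta_*$-separated subset of $T$. Then $\dim F\le k/2$, and $T'=P_{F^\perp}T$ has diameter at most $4\delta_*$. For $\delta\le4\delta_*$ we have $N(T',\delta)\le N(T,\delta/8)$ and $N(T,\delta/8)>k/2$. Therefore
$$S_{\lceil k/2\rceil}(T')\le CS_k(T,k/2).$$
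Let $f':T'\to\mathbb R^{\lceil k/2\rceil}$ be the map given by the first part. By the triangle inequality in the plane, $x\mapsto(P_Fx,f'(P_{F^\perp}x))$ changes distances by no more than $f'$ does. So $\Delta_k(T)\le CS_k(T,k/2)$.

The right-hand inequality in (1) follows, because $N(\varphi(T),\delta)\le N(T,\delta)$ for every 1-Lipschitz $\varphi$. ∎

The converse needs only one scale. We use an additive version of the lower bound of [12, 1], and include its proof, which follows the counting and rounding argument of Alon and Klartag.

**Lemma 4.1** *Let $n\ge Ck^2$ and $\eta=\min(1,\sqrt{\log n/k})$. There is a set $X$ of at most $n$ points in the unit ball of $\ell_2$ such that every map $X\to\mathbb R^k$ changes some squared distance by at least $c\eta$.*

**Proof.** Let $L$ be a large integer, to be fixed at the end; the constant in the assumption on $n$ depends on it. Put $m=Lk$ and $b=\min(m,\lfloor\frac14\log n\rfloor)$. Split the coordinates of $\mathbb R^m$ into $\lceil m/b\rceil$ blocks of size at most $b$, and let $Y$ be the union of $1/2$-nets of their unit spheres. We may arrange that $|Y|\le m5^b\le n/3$. Considering the block on which a vector has the largest norm, we see that
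$$\max_{y\in Y}\langle z,y\rangle\ge\frac12\sqrt{\frac b{2m}}\,|z|\ge\frac\eta{8\sqrt L}|z|\quad\text{for all }z\in\mathbb R^m.\tag{16}$$

Let $Z\subset B_2^m$ be $1/2$-separated with $|Z|\ge2^m$, and let $q=\lceil n/3\rceil$. Set $\theta=c_1/\sqrt L$, with $c_1$ a small absolute constant. Suppose that for every $(z_1,\dots,z_q)\in Z^q$, the set $\{0,z_1,\dots,z_q\}\cup Y$ admits a map $f$ into $\mathbb R^k$ that preserves squared distances up to $\theta\eta$. After a translation, $f(0)=0$. Then $|f|\le2$, and $f$ preserves inner products up to $2\theta\eta$.

Round every coordinate of each of the vectors $f(z_i)$ and $f(y)$ to one of the two adjacent multiples of $\theta/\sqrt k$, independently and without bias. Each vector moves by at most $\theta$, so each product $\langle f(z_i),f(y)\rangle$ changes by at most $5\theta$. By Hoeffding's inequality, applied to the two vectors in turn, and a union bound, there is an outcome in which all these changes are also at most $C\theta\sqrt{\log n/k}$.

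For this outcome, the list of rounded vectors determines every $\langle z_i,y\rangle$ up to $C\theta\eta$. If $c_1$ is small enough, (16) shows that it determines $(z_1,\dots,z_q)$. The list has at most $n$ entries. By a volume comparison, each entry takes at most $(C/\theta)^k$ values. Hence
$$2^{Lkn/3}\le(C\sqrt L)^{kn},$$
which is false when $L$ is a sufficiently large absolute constant. ∎

**Proof of the lower bound in Theorem 1.4.** Suppose that $N(T,\delta)>Ck^2$. Take $n=N(T,\delta)$ if this is finite, and any $n\ge\max(Ck^2,e^k)$ otherwise. Let $X$ and $\eta$ be as in Lemma 4.1. Map a $\delta$-separated set of $n$ points of $T$ onto $\frac\delta2X$. This map is 1-Lipschitz, so it extends to a 1-Lipschitz map $\varphi$ on $T$.

If $f:\varphi(T)\to\mathbb R^k$ changes distances by at most $\Delta$, then it changes squared distances in $\frac\delta2X$ by at most $\Delta(2\delta+\Delta)$. This quantity must be at least $c\eta\delta^2$, so $\Delta\ge c'\eta\delta$. Now take the supremum over $\delta$. ∎

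**Proof of Corollary 1.6.** Here constants may depend on $T$. Apply Theorem 1.5 with $\alpha=p$, $R=\operatorname{diam}(T)$, $r=c\sqrt\varepsilon$ and $H(\delta)=C\min(\delta,R)^{-p}$. For $c$ small enough, the error is at most $\varepsilon$ provided that
$$k\ge C\varepsilon^{-p/2}\qquad\text{and}\qquad k\ge C\varepsilon^{-2}\Big(\int_r^R\delta^{1-p/2}\,d\delta\Big)^2.$$
This gives the three upper bounds.

Conversely, suppose that $f:T\to\mathbb R^k$ preserves squared distances up to $\varepsilon$, and put $\delta=2\sqrt\varepsilon$. Fix a constant $L\ge1$ such that $\log N(T,L\delta)\le\frac12\log N(T,\delta)$ for all small $\delta$. Cover $T$ by at most $N(T,L\delta)$ balls of radius $L\delta$ centered in $T$. The map $f$ sends the part of $T$ in each ball into a ball of radius $2L\delta$, and it sends $\delta$-separated points to $\delta/2$-separated points. Comparing volumes,
$$N(T,\delta)\le N(T,L\delta)(1+8L)^k.$$
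Thus $k\ge c\log N(T,\delta)\ge c'\varepsilon^{-p/2}$. ∎

We close by showing that for linear maps the width cannot be avoided, even when the map is chosen after the set. At an additive cost of order $\log k$ in the entropy, any set of at most $2^k$ points can be turned into one on which its width is a lower bound.

**Proposition 4.2** *Let $T\subset B_2^n$ be non-empty, with $|T|\le2^k$. There is a set $T'\subset CB_2^{2k}$, satisfying $N(T',\delta)\le Ck\,N(T,c\delta)$ for all $\delta>0$, such that every linear map $L:\mathbb R^{2k}\to\mathbb R^k$ changes some distance in $T'$ by at least $c\,w(T)/\sqrt k$.*

**Proof.** Let $W=\mathbb E\sup_{t\in T}|\langle g,t\rangle|$, which we may assume is positive. Then $w(T)\le W\le C\sqrt k$ and $\sup_{t\in T}|t|\le CW$. Take $q=\lceil C_2k\rceil$ independent $2k\times n$ matrices $G_i$ with standard gaussian entries, and consider the seminorm
$$\psi(z)=\frac1q\sum_{i=1}^q\sup_{t\in T}|\langle G_it,z\rangle|,\qquad z\in\mathbb R^{2k}.$$

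For a unit vector $z$, the variable $\psi(z)$ has mean $W$ and is a $CW/\sqrt q$-Lipschitz function of the entries. So for $C_2$ large, with probability at least $3/4$ it lies within $W/10$ of $W$ at every point of a $1/4$-net of the sphere of size at most $9^{2k}$. The usual net argument then gives $\psi(z)\ge W|z|/2$ for all $z$.

By a union bound, with probability at least $3/4$ all the maps $G_i/\sqrt{2k}$ are $C$-Lipschitz on $T\cup\{0\}$. Fix matrices with both properties, and put
$$T'=\{0,e_1,\dots,e_{2k}\}\cup\bigcup_{i\le q}\frac{G_iT}{\sqrt{2k}}.$$
This set has the stated radius and entropy.

Given $L$, let $M=L^*L-I$. As in the introduction, $|Me_j|\ge1/\sqrt2$ for some $j$. The lower bound on $\psi(Me_j)$ provides $y\in T'$ with $|\langle Me_j,y\rangle|\ge W/(4\sqrt k)$. By polarization, $L$ changes one of the squared distances among $0,e_j,y$ by at least $W/(6\sqrt k)$. These distances and $W/\sqrt k$ are at most $C$, so the distance itself changes by at least $cW/\sqrt k$. ∎

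For example, let $k$ be large, let $b=\lceil\log k\rceil$, and let $m$ be maximal with $4^{m+1}b\le k$. Take mutually orthogonal orthonormal systems $X_1,\dots,X_m$ with $|X_j|=2^{4^jb}$, and let $T=\sum_j2^{-j}X_j$. Then $|T|\le2^k$, $\log N(T,\delta)\le Cb/\delta^2$ and $w(T)\sim m\sqrt b$.

For the corresponding set $T'$, Theorem 1.4 gives $\Delta_k(T')\le C\sqrt{\log k/k}$, while every linear map has error at least $c(\log k)^{3/2}/\sqrt k$. Hence Theorem 1.4, like Theorem 1.3, has no linear counterpart.
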